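\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{Cap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Equivalence of Capacities]{Equivalence of Capacities Characterizes Regular Bregman Divergences Among Continuous Divergences on $\R^\ell$ Exactly When $\ell\ge4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bregman divergence makes two measures of the information in a weighted set of vectors agree, and Chodrow proved that no other divergence does so. We ask whether it is enough for the two measures to have the same maximum over the weights, that is, the same capacity. For a generator on $\R^\ell$ with continuous positive-definite Hessian, this is enough among continuous divergences exactly when $\ell\ge4$. Sets of five points then suffice, and sets of four never do. If the divergence is also convex in its first argument, the thresholds become $\ell\ge3$ and four points. On other open convex domains the counterexamples persist, and uniqueness holds on an explicit neighborhood of the diagonal. In particular, for two, three or four output letters, a continuous divergence other than the Kullback--Leibler divergence returns the Shannon capacity of every channel with positive transition probabilities.
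\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\cC\subseteq\R^\ell$ is a nonempty open convex set, $\ell\ge1$, and $\phi:\cC\to\R$ is \emph{regular}, meaning that it is $C^2$ with positive-definite Hessian. Its Bregman divergence \cite{bregman} is
\[
d_\phi(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)^T(x-y).
\]
We keep two cases in view.
\begin{itemize}
\item The generator $\phi(x)=|x|^2$ gives the squared Euclidean distance.
\item The generator $\phi(x)=\sum_jx_j\log x_j$ gives the Kullback--Leibler (KL) divergence. Here $\cC$ consists of the positive probability vectors on $\ell+1$ letters, viewed as an open subset of its affine hull.
\end{itemize}

Several properties single out these divergences. Banerjee, Guo and Wang \cite{bgw} showed, under smoothness assumptions, that they are the only losses for which the mean is always an optimal predictor. Chodrow \cite{chodrow} showed that $d_\phi$ is the only divergence whose average about the centroid equals the Jensen gap of $\phi$ for all data and all weights. Hu and Wang \cite{huwang} recently characterized scalar Jensen gaps by a decomposition principle. Each of these hypotheses constrains every distribution on the data. In channel coding, however, the quantity of interest is one number per data set: the largest information that any choice of weights produces.

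This note determines when that number is enough in Chodrow's theorem. For continuous divergences, the answer changes between dimensions three and four. We know of no earlier treatment of the question, although exceptions for small alphabets have a precedent in the work of Jiao et al.\ \cite{jiao}, where several characterizations of the KL divergence fail for two letters.

\section{Bregman Divergence and Two Capacities}

We first recall the two informations compared in \cite{chodrow}. A \emph{divergence} is a function $d:\cC\times\cC\to[0,\infty)$ that vanishes exactly on the diagonal. A data set is a tuple $X\in\cC^n$, with repetitions allowed, which we also treat as a set. \emph{Weights} on $X$ are a probability vector $\mu$, and their \emph{centroid} is $y=\sum_i\mu_ix_i$.

\begin{definition}[Informations and Capacities]
The Jensen gap information and the divergence information are
\[
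I_\phi(\mu,X)=\sum_i\mu_i\phi(x_i)-\phi(y),\qquad I_d(\mu,X)=\sum_i\mu_id(x_i,y).
\]
Their suprema over $\mu$ are the \emph{capacities} $\capa_\phi(X)$ and $\capa_d(X)$.
\end{definition}

Expanding the definitions gives the standard identity
\begin{equation}\label{eq:comp}
I_\phi(\mu,X)=\sum_i\mu_id_\phi(x_i,c)-d_\phi(y,c)\qquad(c\in\cC).
\end{equation}
With $c=y$ it says that $I_\phi=I_{d_\phi}$ \cite{bmdg}. So $d_\phi$ has the following property for all $n$.

\begin{definition}[Capacity Equivalence]
The pair $(\phi,d)$ satisfies \emph{$n$-point capacity equivalence} if $\capa_d(X)=\capa_\phi(X)$ for every $X\in\cC^n$.
\end{definition}

The two suprema need not be attained at the same weights. Equivalence for $\ell+1$ points implies equivalence for all $n$. Indeed, both informations are affine on the polytope of weights with a given centroid, and the vertices of that polytope have at most $\ell+1$ nonzero entries.

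For the squared distance, $\capa_\phi(X)$ is the squared radius of the smallest ball containing $X$. For the KL divergence, it is the Shannon capacity of the channel with rows $x_i$. In general, put
\[
B(z,r)=\{x\in\cC:d_\phi(x,z)\le r\},\qquad S(z,r)=\{x\in\cC:d_\phi(x,z)=r\}.
\]
The next lemma is well known; see \cite[Theorem 4.5.1]{gallager} for channels and \cite{nock} for enclosing Bregman balls.

\begin{lemma}[Capacity as a Radius]\label{lm:radius}
If $\nu$ maximizes $I_\phi(\cdot,X)$, with value $r$ and centroid $z$, then $X\subseteq B(z,r)$ and the points of positive weight lie on $S(z,r)$. Conversely, if $X\subseteq S(z,r)$, then $I_\phi(\mu,X)\le r$, with equality exactly when $\mu$ has centroid $z$.
\end{lemma}

\begin{proof}
The derivative of $I_\phi$ at $\nu$ toward the $i$th unit vector is $d_\phi(x_i,z)-r$. These numbers are nonpositive and have $\nu$-mean zero. The converse is \eqref{eq:comp} with $c=z$.
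\end{proof}

\begin{definition}[Balanced Sets and Accessible Pairs]
A data set is \emph{balanced} on $S(z,r)$, where $r>0$, if it lies on that sphere and its convex hull contains $z$. A pair $(x,z)$ is \emph{accessible} if $x=z$ or if some pair $(x,x')$ is balanced on a sphere centered at $z$.
\end{definition}

The function $d_\phi(\cdot,z)$ is convex and strictly increasing along rays from $z$. Hence the accessible pairs include a neighborhood of the diagonal. All pairs are accessible if $\cC=\R^\ell$, or if $\phi$ tends to infinity at every boundary point of $\cC$. Also, a ray close to one that meets $S(z,r)$ meets it at a nearby point, so we may project small perturbations radially back to the sphere.

\section{Main Result}

\begin{theorem}\label{thm:rigid}
Let $d$ be a continuous divergence such that $(\phi,d)$ satisfies $n$-point capacity equivalence. Then $d=d_\phi$ at every accessible pair in each of these cases:
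\begin{enumerate}
\item[(a)] $n\ge5$ and $\ell\ge4$;
\item[(b)] $n\ge4$, $\ell\ge3$, and $d$ is convex in its first argument;
\item[(c)] $n\ge3$, $\ell\ge2$, and $d$ is $C^2$ off the diagonal.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:flex}
For every $\ell\ge1$ and every regular $\phi$, there are divergences $d$ of the following kinds. None is a Bregman divergence, and each differs from $d_\phi$ at an accessible pair.
\begin{enumerate}
\item[(a)] $d$ is continuous and satisfies $4$-point capacity equivalence.
\item[(b)] $d$ is continuous, convex in its first argument, and satisfies $3$-point capacity equivalence.
\item[(c)] In the case $\phi(x)=|x|^2$: $d$ is continuous, smooth off the diagonal, and satisfies $2$-point capacity equivalence.
\item[(d)] $d$ is not required to be continuous, and satisfies capacity equivalence for all $n$.
\end{enumerate}
\end{theorem}

Since $\ell+1$ points decide equivalence for all $n$, none of the six bounds in Theorem~\ref{thm:rigid} can be lowered. We prove Theorem~\ref{thm:rigid} here and Theorem~\ref{thm:flex} in the next section.

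For the rest of this section, $d$ is continuous and satisfies $n$-point capacity equivalence, with $2\le n\le\ell+1$. Call an affinely independent balanced set on $S(z,r)$ \emph{tight} if $I_d=r$ at the weights with centroid $z$. We first reduce the theorem to the tightness of pairs.

\begin{lemma}\label{lm:pairs}
If every balanced pair is tight, then $d=d_\phi$ at every accessible pair.
\end{lemma}

\begin{proof}
Let $(x,z)$ be accessible with $x\ne z$. For $0<s\le1$, the point $x_s=z+s(x-z)$ forms a balanced pair with a point $x_s'=z-b(s)(x-z)$, and $b(s)\to0$ as $s\to0$. Put $f=d(\cdot,z)-d_\phi(\cdot,z)$ and $g(s)=f(x_s)/s$. Tightness says that $f(x_s')/b(s)=-g(s)$.

On the pair $X=(x_t,x_s')$, let $\mu$ have centroid $z$ and let $\nu$ maximize $I_\phi$. By capacity equivalence and \eqref{eq:comp},
\begin{align*}
\frac{t\,b(s)}{t+b(s)}\bigl(g(t)-g(s)\bigr)&=I_d(\mu,X)-I_\phi(\mu,X)\le I_\phi(\nu,X)-I_\phi(\mu,X)\\
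&\le(\nu_1-\mu_1)\bigl(d_\phi(x_t,z)-d_\phi(x_s,z)\bigr).
\end{align*}
As $t\to s$, both $\mu$ and $\nu$ tend to the unique maximizer of $I_\phi$ on $(x_s,x_s')$. Thus $g(t)\le g(s)+o(|t-s|)$ at every $s$. By the Dini derivative test, the continuous function $g$ is both nonincreasing and nondecreasing, so it is constant. Finally, $f(z+v)\ge-d_\phi(z+v,z)=o(|v|)$. Letting $s\to0$ gives $g\ge0$ and $-g\ge0$.
\end{proof}

To locate the centroid at which $I_d$ is maximal, we let simplices collapse. Fix a sphere $S(z,r)$ and an $(n-1)$-dimensional affine subspace $E\ni z$. A \emph{contact} of a balanced $X\in E^n$ is a point $y\in\conv X$ for which some affine $M:E\to\R$ satisfies
\[
M(y)=r,\qquad M(x_i)=d(x_i,y)\text{ for all }i,\qquad M\ge0\text{ on }B(z,r)\cap E.
\]

\begin{lemma}\label{lm:contact}
Let $X\in E^n$ be balanced on $S(z,r)$.
\begin{enumerate}
\item[(i)] If $y$ is a contact, then $I_d=r$ at all weights with centroid $y$. Moreover, if $F\subseteq X$ and $y\in\conv F$, then $z\in\conv F$.
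\item[(ii)] If $X^k\in E^n$ are balanced on $S(z,r)$ and $X^k\to X$, then any contacts $y^k$ of $X^k$ have a subsequence converging to a contact of $X$.
\item[(iii)] $X$ has a contact.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Such weights give $I_d=M(y)=r$. If $y\in\conv F$, then $\capa_\phi(F)\ge r$, and Lemma~\ref{lm:radius} applies.

(ii) Pass to a subsequence along which weights with centroid $y^k$ converge, say to $\mu$ with centroid $y$. Then $I_d(\mu,X)=r>0$, so $\mu$ charges two distinct points. Strict convexity gives $d_\phi(y,z)<r$. The affine functions $M^k$ are therefore nonnegative on a fixed neighborhood of $y$ in $E$. Since $M^k(y^k)=r$, their coefficients are bounded, and a subsequential limit shows that $y$ is a contact.

(iii) Suppose first that $X$ is affinely independent, with $z$ in the relative interior of $\conv X$. Let $\mu$ maximize $I_d$, with centroid $y$. Every $\mu_i$ is positive, since proper subsets of $X$ have capacity less than $r$. Let $M$ be the affine interpolant of $d(\cdot,y)$ on $X$, so that $M(y)=r$. Write $x\in B(z,r)\cap E$ as an affine combination $\sum_i\beta_ix_i$. Then
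\[
y=\tau x+\sum_i(\mu_i-\tau\beta_i)x_i.
\]
Take the largest $\tau>0$ for which the coefficients are nonnegative. This expresses $y$ as a centroid of at most $n$ points of $B(z,r)$. Their divergence information is $r+\tau(d(x,y)-M(x))$, and their capacity is at most $r$ by \eqref{eq:comp}. Hence $M(x)\ge d(x,y)\ge0$.

A general $X$ is a limit of such simplices. To see this, perturb weights with centroid $z$ to be positive, perturb the points within $E$ to be affinely independent, translate the centroid back to $z$, and project radially. Now apply (ii).
\end{proof}

In the next three lemmas, $(p,p')$ is a balanced pair on $S(z,r)$. Turning its line slightly about $z$ gives a second balanced pair $(q,q')$ on that sphere. Let $\Pi$ be the plane containing both pairs, and take $E\supseteq\Pi$.

\begin{lemma}\label{lm:five}
If $n=5$, then $(p,p')$ is tight.
\end{lemma}

\begin{proof}
Choose affine coordinates on $\Pi$ with origin $z$ and with $p,q$ on the positive first and second axes. For small $\delta>0$, let $x_1,\dots,x_5$ be the points of $S(z,r)$ on the rays through
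\[
(1,\delta),\quad(-\delta,1),\quad(-1,0),\quad(-\delta,-1),\quad(1,-\delta).
\]
They are the vertices, in order, of a convex pentagon $X$, which tends to $(p,q,p',q',p)$ as $\delta\to0$. The five displayed vectors satisfy linear relations with coefficients
\[
(0,\,2\delta,\,1-3\delta^2,\,\delta,\,1)\quad\text{and}\quad(3\delta,\,1,\,\delta-3\delta^3,\,1+3\delta^2,\,0).
\]
Rescaling gives weights $\alpha,\beta$ on $X$ with centroid $z$. Their only zero entries are $\alpha_1$ and $\beta_5$, and $\beta_1/\alpha_5=O(\delta)$.

We lift the pentagon out of its plane. The vectors $h\in\R^5$ with $\alpha^Th=\beta^Th=0$ form a three-dimensional space. Those that are restrictions of affine functions on $\Pi$ form a two-dimensional subspace, and we choose $h$ outside it. Let $e$ be a direction of $E$ not parallel to $\Pi$, and project the points $x_i+\eps h_ie$ radially to the sphere. The resulting set $X^\eps$ has a three-dimensional affine hull. It carries weights $\alpha^\eps,\beta^\eps$ with centroid $z$ that have the same supports as $\alpha,\beta$ and tend to them as $\eps\to0$.

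Every affine dependency of $X^\eps$ is a multiple of $\lambda=\alpha^\eps-\beta^\eps$, and $\lambda_1<0<\lambda_5$. So the weights with centroid $z$ form the segment $[\beta^\eps,\alpha^\eps]$, and every subset with $z$ in its convex hull contains the points numbered $2,3,4$.

The weights representing a contact of $X^\eps$ also form a segment $[\beta',\alpha']$, where $\alpha'=\beta'+\tau\lambda$ and $\tau\ge0$. At $\alpha'$ some coordinate $i$ with $\lambda_i<0$ vanishes. Lemma~\ref{lm:contact}(i) excludes $i=2,3,4$, so $\alpha'_1=0$. Likewise $\beta'_5=0$. Hence $\beta'_1=\tau\beta_1^\eps$ and $\tau\alpha_5^\eps=\alpha'_5\le1$. Letting $\eps\to0$, we obtain a contact $y$ of $X$ represented by weights whose fifth entry is zero and whose first entry is at most $\beta_1/\alpha_5$. Thus
\[
y\in\conv(x_1,x_2,x_3,x_4),\qquad\dist\bigl(y,\conv(x_2,x_3,x_4)\bigr)=O(\delta).
\]

None of the triangles $x_1x_2x_3$, $x_3x_4x_5$ and $x_2x_3x_4$ contains $z$, so none contains $y$. Consequently $y$ lies in both $x_1x_3x_5$ and $x_1x_2x_4$. Letting $\delta\to0$ gives a contact of $(p,q,p',q',p)$ in
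\[
\conv(q,p',q')\cap[p,p']\cap\conv(p,q,q')=\{z\}.
\]
Tightness follows from Lemma~\ref{lm:contact}(i).
\end{proof}

\begin{lemma}\label{lm:four}
If $n=4$ and $d$ is convex in its first argument, then $(p,p')$ is tight.
\end{lemma}

\begin{proof}
It suffices to show that a contact $y$ of $(p,q,p',q')$ equals $z$. Otherwise $y$ misses one diagonal of this quadrilateral. After relabeling, $y$ is a centroid of $(p,q,p')$ with weight $a>0$ on $q$.

Replace $q$ by $q_s=y+s(q-y)$ with $s>1$, divide its weight by $s$, and renormalize. The centroid remains $y$, and convexity gives $d(q_s,y)\ge s\,d(q,y)$. Therefore
\[
\capa_d(p,q_s,p')\ge\frac{r}{1-a+a/s}=r+ar(s-1)+o(s-1).
\]
On the other hand, the weights maximizing $I_\phi$ give $q_s$ a mass tending to zero as $s\to1$, by Lemma~\ref{lm:radius}. So \eqref{eq:comp} with $c=z$ gives $\capa_\phi(p,q_s,p')\le r+o(s-1)$, a contradiction.
\end{proof}

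For smooth $d$ we bound the dimension of a set of minimizers through a Hessian, a device also used in optimal transport \cite{pass}.

\begin{lemma}\label{lm:three}
If $n=3$ and $d$ is $C^2$ off the diagonal, then $(p,p')$ is tight.
\end{lemma}

\begin{proof}
Let $\cT$ be the three-dimensional manifold of triangles with vertices on the curve $S(z,r)\cap\Pi$ and with $z$ in their interior. Since $(p,p',p)$ is a limit of members of $\cT$, it suffices to show that almost every member is tight.

For a triangle $X$ in $\Pi$ and an interior point $y$ with barycentric coordinates $\mu$, put
\[
G(X,y)=\capa_\phi(X)-I_d(\mu,X)\ge0.
\]
Near $\cT$, the capacity is the maximum over $\Pi\cap\cC$ of $A_X-\phi$, where $A_X$ is the affine interpolant of $\phi$ on $X$. The Legendre transform of $\phi|_{\Pi\cap\cC}$ is $C^2$ near the relevant slopes, so $G$ is $C^2$ there.

Suppose that $X\in\cT$ has a contact $y\ne z$. By Lemma~\ref{lm:contact}(i), $y$ is interior and $G(X,y)=0$. Keep $y$ fixed and vary the vertices as $y+s_i(\xi_i(\theta_i)-y)$, where $\xi_i$ is a regular $C^2$ parametrization of the curve with $\xi_i(0)=x_i$. The Hessian of $G$ in $(\theta,s)$ is positive semidefinite at $\theta=0$, $s=\mathbf1$.

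For $s=\mathbf1$ we have $G=\sum_i\mu_i(\theta)g_i(\theta_i)$, where $g_i=(M-d(\cdot,y))\circ\xi_i$. Here $g_i(0)=0$, and minimality gives $g_i'(0)=0$. So the $\theta$-block of the Hessian is diagonal.

Let $\nu$ be the barycentric coordinates of $z$. At $s=\mathbf1$, differentiation gives $\partial_{s_j}G=\nu_jN_j-\mu_jW_j$, where
\begin{align*}
N_j&=(\nabla\phi(x_j)-\nabla\phi(z))^T(x_j-y)=r-d_\phi(y,z)+d_\phi(y,x_j)>0,\\
W_j&=\nabla_1d(x_j,y)^T(x_j-y)-d(x_j,y)+I_d(\mu,X).
\end{align*}
For $i\ne j$, the $\theta_i$-derivatives of $N_j$ and $W_j$ vanish at $\theta=0$, because $I_d=r-G$ is stationary there. Also $\partial_{\theta_i}\mu_j=-\mu_i\tau_{ij}$ and $\partial_{\theta_i}\nu_j=-\nu_i\tau_{ij}$, where $\tau_{ij}$ is the derivative of the $j$th barycentric coordinate function in the direction $\xi_i'(0)$. This number is nonzero, since a chord of a strictly convex curve is not tangent at its endpoint. Using $\nu_jN_j=\mu_jW_j$, we obtain
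\[
\partial_{\theta_i}\partial_{s_j}G=\nu_jN_j\tau_{ij}\Bigl(\frac{\mu_i}{\mu_j}-\frac{\nu_i}{\nu_j}\Bigr).
\]
If $\partial_{\theta_i}^2G$ were zero, its whole row of the Hessian would vanish. This would give $\mu=\nu$, contrary to $y\ne z$. So the $\theta$-block is invertible.

By the implicit function theorem for $\nabla_\theta G=0$, the nearby zeros of $G$ in $\cT\times\Pi$ lie on a $C^1$ graph $\theta=\theta(y)$. Countably many such two-dimensional graphs cover all the pairs $(X,y)$ under consideration, and their projections to $\cT$ have measure zero. Almost every $X\in\cT$ therefore has $z$ as its contact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We may take $n=5$, $4$ and $3$ in the three cases. Lemmas~\ref{lm:five}, \ref{lm:four} and \ref{lm:three} respectively show that all balanced pairs are tight. Lemma~\ref{lm:pairs} finishes the proof.
\end{proof}

\section{Counterexamples}

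Our plan is to lower $d_\phi$ on an open family of spheres, and then to restore each capacity at a slightly displaced centroid. Different data sets will be assigned different centroids.

Fix a closed Euclidean ball $D\subset\cC$ of diameter at most $1$, and let $V$ be the concentric closed ball of half the radius. On $D\times D$, the function $d_\phi(x,y)$ is comparable to $|x-y|^2$ and has a Lipschitz constant $L$. Choose $\kappa>0$ with $d_\phi\ge2\kappa$ on $\partial D\times V$. For $p\in S(z,r)$, write
\[
T_p(x)=d_\phi(x,z)-d_\phi(x,p)=r+(\nabla\phi(p)-\nabla\phi(z))^T(x-p)
\]
for the tangent plane of $d_\phi(\cdot,z)$ at $p$. Choose $0<r_0<\kappa/2$ so small that $|T_p|\le\kappa/2$ on $D$ whenever $z\in V$ and $r\le2r_0$. The balls $B(z,r)$ with these parameters lie in the interior of $D$. Constants implied by $O$ and $\lesssim$ below depend only on $\phi$, $D$ and $r_0$.

Let $\Omega\subset\R^{\ell+1}$ be an open ball whose closure lies in $\operatorname{int}V\times(r_0,2r_0)$. Take a smooth $\eta\ge0$ on $\R^{\ell+1}$ that is positive exactly on $\Omega$. After multiplying $\eta$ by a small constant,
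\[
d_0(x,y)=d_\phi(x,y)-\eta\bigl(y,d_\phi(x,y)\bigr)
\]
is a divergence that is convex in $x$. It equals $d_\phi$ outside $D\times V$.

Call $u:\cC\to\R$ \emph{admissible at $y$} if, for every ball $B(c,R)$, some affine $M$ satisfies $M(y)\le R$ and $u\le M$ on $B(c,R)$. If $d(\cdot,y)$ is admissible at $y$ for every $y$, then $\capa_d\le\capa_\phi$ by Lemma~\ref{lm:radius}. For $d_\phi$ and $d_0$ we may use the affine function
\begin{equation}\label{eq:M0}
\begin{aligned}
M^0(x)&=R+(\nabla\phi(c)-\nabla\phi(y))^T(x-y)\\
&=d_\phi(x,y)+[R-d_\phi(x,c)]+d_\phi(y,c).
\end{aligned}
\end{equation}

\begin{definition}[Patch]
Let $X$ be balanced on $S(z,r)$, where $\omega=(z,r)\in\Omega$, and let $y\in\conv X$. A function $P:\cC\to\R$ is a \emph{$K$-patch} for $(X,y)$ if:
\begin{enumerate}
\item[(P1)] $P\ge r$ on $X$;
\item[(P2)] $P\le\max_{p\in X}T_p+K|y-z|$ on $D$, and $P\le d_\phi(\cdot,v)$ off $D$ for all $v\in V$;
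\item[(P3)] for every $(c,R)\in\Omega$ there is an affine $M$ with $M(y)\le R$, with $P\le M$ on $B(c,R)$, and with $|M-r|\le K|(c,R)-\omega|^{1/2}$ on $D$.
\end{enumerate}
\end{definition}

In the next three lemmas, $X$ is balanced on $S(z,r)$ with $\omega=(z,r)\in\Omega$. The positive constants $K$, $\Lambda$ and $t_0\le1/2$ do not depend on $X$ or $\omega$.

\begin{lemma}\label{lm:convexpatch}
Let $X=(x_1,x_2,x_3)$ carry weights $\nu$ with centroid $z$ and $\nu_1\ge1/3$. For $0\le t\le t_0$, put
\[
q(x)=(x_1-z)^T(x-z),\qquad w=\sum_i\nu_iq(x_i)(x_i-z),\qquad\lambda=\frac1{1+tq}.
\]
Then $1\lesssim|w|\le1$, and the maximum of the three affine functions $P_i=r+\lambda(x_i)(T_{x_i}-r)$ is a $K$-patch for $(X,z+tw)$.
\end{lemma}

\begin{proof}
We have $|q|\le1$ on $D$ and $(x_1-z)^Tw\ge|x_1-z|^4/3\gtrsim1$, which gives the bounds on $w$. The point $y=z+tw$ is the centroid of the weights $\mu_i=\nu_i/\lambda(x_i)$.

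Property (P1) is immediate. Since $P_i-T_{x_i}=O(t)$ on $D$, the first part of (P2) holds, and $|P_i|\le\kappa$ on $D$ for small $t_0$. The convex function $d_\phi(\cdot,v)-P_i$ is then at most $\kappa$ at $v$ and at least $\kappa$ on $\partial D$. It is therefore positive off $D$.

For (P3) we need an interpolation bound that survives the collapse of the triangle. We claim that every $f\in C^2(D)$ agrees on $X$ with an affine function of gradient $O(\|f\|_{C^2})$. This is clear if two points coincide. Otherwise, let $[u,v]$ be the longest side, and let the altitude onto it have length $h$ and foot $m=(1-s)u+sv$, where $s\in[0,1]$. Strong convexity and the Lipschitz bound give
\[
s(1-s)|u-v|^2\lesssim r-d_\phi(m,z)\le Lh.
\]
Hence $|f(m)-(1-s)f(u)-sf(v)|\lesssim h\|f\|_{C^2}$. The interpolant thus has slope $O(\|f\|_{C^2})$ along both the side and the altitude. Taking it constant in directions orthogonal to the triangle proves the claim.

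Fix $(c,R)\in\Omega$ and put $\Delta=|(c,R)-\omega|$. The function
\[
a(x)=R-r+d_\phi(x,z)-d_\phi(x,c)
\]
is affine, and it and its gradient are $O(\Delta)$ on $D$. Let $b$ be an affine interpolant of $(\lambda-1)a$ on $X$ with gradient $O(t\Delta)$, and set $M=r+a+b+d_\phi(z,c)$. Then $|M-r|\lesssim\Delta\lesssim\Delta^{1/2}$ on $D$, and
\[
M(y)=r+\sum_i\mu_i\lambda(x_i)a(x_i)+d_\phi(z,c)=r+a(z)+d_\phi(z,c)=R.
\]
For $x\in B(c,R)$, put $g=R-d_\phi(x,c)\ge0$. Since $T_{x_i}(x)-r=a(x)-g-d_\phi(x,x_i)$,
\[
M(x)-P_i(x)=d_\phi(z,c)+\lambda(x_i)\bigl(g+d_\phi(x,x_i)\bigr)+\bigl[b(x)-(\lambda(x_i)-1)a(x)\bigr].
\]
The bracket vanishes at $x_i$, so it is $O(t\Delta|x-x_i|)$. From $R-r=g+d_\phi(x,c)-d_\phi(x_i,z)$ we get $\Delta\lesssim|c-z|+g+|x-x_i|$. The bracket is therefore
\[
O\bigl(t(|c-z|^2+g+|x-x_i|^2)\bigr),
\]
and the other terms dominate it when $t_0$ is small.
\end{proof}

Without convexity, a geometric condition on $y$ is enough.

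\begin{lemma}\label{lm:spikepatch}
Let $X$ have any finite size, and suppose that $y\in\conv X$ satisfies
\begin{equation}\label{eq:faces}
\dist(z,\conv F)\le8\dist(y,\conv F)\quad\text{for all nonempty }F\subseteq X.
\end{equation}
Then $P=r-\Lambda\dist(\cdot,X)^{1/2}$ is a $K$-patch for $(X,y)$.
\end{lemma}

\begin{proof}
Property (P1) is clear. Property (P2) holds for $\Lambda\ge L$, since $T_p(x)\ge r-L|x-p|$ and $P\le r<\kappa$.

In (P3), take $M=r$ if $R\ge r$. Otherwise put $\eps=r-R$, and let $F$ consist of the points of $X$ within distance $\eps/(2L)$ of $B(c,R)$. If $F$ is empty, then $M=R$ works for large $\Lambda$.

If $F$ is nonempty, consider any weights on $F$, with centroid $v$. Two applications of \eqref{eq:comp} give $r-d_\phi(v,z)=I_\phi\le R+\eps/2$, so $|v-z|\gtrsim\sqrt\eps$. By \eqref{eq:faces}, $\tau=\dist(y,\conv F)\gtrsim\sqrt\eps$. Choose an affine $f$ with unit gradient such that $f(y)=\tau$ and $f\le0$ on $F$. Set $M=r-(\eps/\tau)f$. Then $M(y)=R$ and $|M-r|\lesssim\sqrt\eps$ on $D$.

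Let $x\in B(c,R)$. If a point of $X$ nearest to $x$ belongs to $F$, then $f(x)\le\dist(x,X)$. If not, then $\dist(x,X)\ge\eps/(2L)$. In both cases $r-M(x)\lesssim\dist(x,X)^{1/2}$, so $P(x)\le M(x)$ for large $\Lambda$.
\end{proof}

The next lemma is where the number four enters.

\begin{lemma}\label{lm:vertex}
If $X$ is affinely independent and has at most four points, it can be labeled so that $y_t=z+t(x_1-z)$ satisfies \eqref{eq:faces} for all $0\le t\le t_0$.
\end{lemma}

\begin{proof}
Let $\nu$ be the barycentric coordinates of $z$, and let $h_i$ be the distance from $x_i$ to the affine hull of the other points. Label the points so that $\nu_1h_1$ is maximal. We first show that
\begin{equation}\label{eq:aff}
\dist(z,\aff F)\le2\dist(y_t,\aff F).
\end{equation}
For singletons this holds when $t_0$ is small, because $|x_i-z|\gtrsim1$. If $x_1\in F$, moving from $z$ to $y_t$ multiplies the distance by $1-t$. If $F$ omits only $x_1$, the distance does not decrease.

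In the remaining case $F$ omits exactly $x_1$ and one other point $x_k$. Let $v_1,v_k$ be their displacements orthogonal to $\aff F$. Then $|v_1|/|v_k|=h_1/h_k$, so $\nu_1|v_1|\ge\nu_k|v_k|$. The orthogonal displacement $v=\nu_1v_1+\nu_kv_k$ of $z$ thus satisfies $v_1^Tv\ge0$. Hence $|(1-t)v+tv_1|\ge(1-t)|v|$, which proves \eqref{eq:aff}.

We now show by induction on $|F|$, for all $t\le t_0$ at once, that
\[
\dist(z,\conv F)\le2^{|F|}\dist(y_t,\conv F).
\]
Let $q\in\conv F$ be nearest to $y_t$, at distance $\delta$, and let $p\in\aff F$ be nearest to $z$. By \eqref{eq:aff}, $|z-p|\le2\delta$. We are done if $p\in\conv F$, as always happens for singletons. Otherwise some point $(1-s)p+sq$ with $s\in[0,1]$ lies in a proper face $\conv F'$. That point is within $2\delta$ of $y_{st}$, so the induction hypothesis gives $\dist(z,\conv F')\le2^{|F|}\delta$.

This proves \eqref{eq:faces} for $|F|\le3$. For $F=X$ its left side is zero.
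\end{proof}

Next we show that patches for well-separated spheres can be used together. Let $\rho$ be the radius of $\Omega$, and cover $\Omega$ by the compact shells
\[
Q_k=\{\omega\in\Omega:2^{-k}\rho\le\dist(\omega,\partial\Omega)\le2^{1-k}\rho\},\qquad k\ge1.
\]

\begin{lemma}\label{lm:glue}
Given $K$, there are positive numbers $\eps_k\to0$ with the following property. Let $y\in V$, and let $J$ be a set of positive integers with no two consecutive. For $k\in J$, let $P_k$ be a $K$-patch for $(X_k,y_k)$, with sphere parameters $\omega_k=(z_k,r_k)\in Q_k$. If $|y_k-z_k|\le\eps_k$ and $|y-y_k|\le\eps_k$ for all $k\in J$, then
\[
\max\Bigl\{d_0(\cdot,y),\ \sup_{k\in J}\bigl(P_k-|y-y_k|\bigr)\Bigr\}
\]
is admissible at $y$.
\end{lemma}

\begin{proof}
We begin with two estimates for the function $M^0$ of \eqref{eq:M0}. First, for each $\delta>0$ there is $\sigma(\delta)>0$ such that
\begin{equation}\label{eq:far}
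T_p\le M^0-2\sigma(\delta)\quad\text{on }B(c,R)\cap D
\end{equation}
whenever $(z,r)\in\Omega$, $p\in S(z,r)$, $y\in V$, $|y-z|\le\sigma(\delta)$ and $|(c,R)-(z,r)|\ge\delta$. Indeed,
\[
M^0(x)-T_p(x)=[R-d_\phi(x,c)]+d_\phi(y,c)+d_\phi(x,p)+O(|y-z|).
\]
If no $\sigma(\delta)$ worked, then $y-z$ and the three nonnegative terms would tend to zero along a sequence. Since $d_\phi(y,\cdot)$ increases along rays from $y$, this forces $c-y\to0$. It also forces $x-p\to0$, and then $R-r\to0$, a contradiction.

Second, put $\rho_k=2^{-k-2}\rho$, and let $Q_k^+\subset\Omega$ be the closed $\rho_k$-neighborhood of $Q_k$. There is $\sigma_k>0$ such that
\begin{equation}\label{eq:slack}
d_0(\cdot,y)\le M^0-\sigma_k\quad\text{on }B(c,R),\quad\text{for all }y\in V,\ (c,R)\in Q_k^+.
\end{equation}
This follows by compactness, since $M^0(x)=d_0(x,y)$ would require $y=c$, $d_\phi(x,c)=R$ and $\eta(c,R)=0$. Take the $\sigma_k$ decreasing, with $\sigma_k\le\sigma(\rho_k)$.

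If $|(c,R)-\omega_k|$ and $|y-z_k|$ are at most $\delta_k\le\rho_k$, then $M^0$ and the function $M$ of (P3) are both within $O((K+1)\delta_k^{1/2})$ of $r_k$ on $D$. Fix $\delta_k>0$ so small that this forces $|\nabla M|\le1$ and $M-\delta_k\ge M^0-\sigma_k$ on $D$. Finally, choose $\eps_k$ with
\[
(K+2)\eps_k\le\min\{\delta_k,\sigma_k,\sigma(\delta_k)\}.
\]

Now consider any ball $B(c,R)$. If $|(c,R)-\omega_k|\ge\delta_k$ for all $k\in J$, then $M^0$ is a suitable majorant, by (P2) and \eqref{eq:far}.

Otherwise $|(c,R)-\omega_k|<\delta_k$ for some $k\in J$. Then $(c,R)\in Q_k^+$ and $B(c,R)\subset D$. Take $M$ from (P3) for $P_k$, and put $M'=M-|y-y_k|$. We have $M'(y)\le M(y_k)\le R$. On the ball, $M'$ dominates both $P_k-|y-y_k|$ and $M^0-\sigma_k$, and hence also $d_0(\cdot,y)$ by \eqref{eq:slack}. For any other $j\in J$, let $m=\min(j,k)$. Since $|j-k|\ge2$, we have $\dist(Q_k^+,Q_j)\ge\rho_m$. So (P2) and \eqref{eq:far} give, on the ball,
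\[
P_j\le M^0-2\sigma_m+\sigma_j\le M^0-\sigma_k\le M'.\qedhere
\]
\end{proof}

It remains to assign the centroids so that a data set can be recovered continuously from its centroid. The next lemma is in the spirit of the classical Cantor sets that meet large families of lines; see \cite{cobb} and the work of Borsuk discussed there.

\begin{lemma}\label{lm:code}
Let $\Theta$ be a disjoint union of compact metric spaces $\Theta_1,\Theta_2,\dots$. Let $\gamma:\Theta\times(0,1)\to\R^\ell$ be continuous, with each $\gamma(\theta,\cdot)$ affine and nonconstant. There are compact sets $N_k\subset\Theta_k\times(0,1)$, projecting onto $\Theta_k$, such that $\gamma$ is injective on $\bigcup_kN_k$.
\end{lemma}

\begin{proof}
Truncate the metrics at $1$, and put different $\Theta_k$ at distance $1$. Let $\Theta'=\Theta_1\cup\dots\cup\Theta_m$, and let $O\subseteq\Theta'\times(0,1)$ be open and project onto $\Theta'$. We claim that some open $O'$, also projecting onto $\Theta'$, has compact closure in $O$ and satisfies the following: two points of $\overline{O'}$ with the same image have $\theta$-coordinates less than $1/m$ apart.

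Cover $\Theta'$ by finitely many closed sets $A_j$ of diameter less than $1/m$. We choose successively compact sets $H_j\subset O$ with projection $A_j$, so that the images $\gamma(H_j)$ are disjoint and each lies in finitely many Euclidean spheres. Let $Z$ be the union of the images already chosen, and let $\theta\in A_j$. A line meets $Z$ in finitely many points, so some nondegenerate closed interval $I$ satisfies $\{\theta\}\times I\subset O\setminus\gamma^{-1}(Z)$. Choose a Euclidean sphere $\Sigma$ strictly separating the endpoints of $\gamma(\theta,I)$. Both properties persist on a closed neighborhood $W$ of $\theta$ in $A_j$. The compact set $(W\times I)\cap\gamma^{-1}(\Sigma)$ then projects onto $W$, and a finite union of such sets serves as $H_j$. The desired property holds on $\bigcup_jH_j$. By compactness it holds on the closure of a small neighborhood $O'$, proving the claim.

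Apply the claim for $m=1,2,\dots$, each time starting from the previous $O'$ together with $\Theta_m\times(0,1)$. Let $N_k$ be the intersection of the parts over $\Theta_k$ of the closures obtained at stages $m\ge k$. These are nested compact sets, so $N_k$ projects onto $\Theta_k$. Two points of $\bigcup_kN_k$ with the same image have the same $\theta$, and hence are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flex}]
We treat (a) and (b) together. For (a), put $n=4$. Let $\Theta_k$ consist of the pairs $(\omega,X)$ with $\omega\in Q_k$ and $X$ a balanced $4$-tuple such that $z+t(x_1-z)$ satisfies \eqref{eq:faces} for all $t\in[0,t_0]$. Put $w=x_1-z$ and use the patch of Lemma~\ref{lm:spikepatch}. For (b), put $n=3$. Let $\Theta_k$ consist of the triples $(\omega,X,\nu)$ of Lemma~\ref{lm:convexpatch} with $\omega\in Q_k$, and use the vector $w$ and the convex patch given there.

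In both cases $\Theta_k$ is compact, $0<|w|\le1$, and $w$ and the patch depend continuously on the parameters. Every affinely independent set of at most $n$ points that is balanced on a sphere from $Q_k$ occurs in $\Theta_k$, after repeating points if necessary. For (a), this is Lemma~\ref{lm:vertex}.

\emph{Construction.} Shrink the $\eps_k$ so that all points within $2\eps_k$ of a center from $\Omega$ lie in $V$. Apply Lemma~\ref{lm:code} to the segments $z+tw$, $0<t<\min(t_0,\eps_k)$. We obtain disjoint compact sets $Z_k=\gamma(N_k)$. Each $v\in Z_k$ determines a data set $X_v$ and a patch $P_v$ for $(X_v,v)$. These depend continuously on $v\in Z_k$, because $\gamma$ is a homeomorphism from $N_k$ to $Z_k$. Choose a continuous nondecreasing $m_k$ with $m_k(0)=0$ such that $|P_v-P_{v'}|\le m_k(|v-v'|)$ on $D$ for $v,v'\in Z_k$.

Choose open sets $U_k\supset Z_k$ within distance $\eps_k$ of $Z_k$, with $U_k\cap U_{k+1}=\emptyset$. Let $\chi_k:\cC\to[0,1]$ be continuous, equal to $1$ on $Z_k$ and to $0$ off $U_k$. Define
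\begin{align*}
u_k(x,y)&=\max_{v\in Z_k}\bigl[P_v(x)-m_k(2|y-v|)-|y-v|\bigr],\\
d(x,y)&=d_0(x,y)+\sup_k\chi_k(y)\bigl(u_k(x,y)-d_0(x,y)\bigr)_+.
\end{align*}

\emph{No capacity increases.} Let $y\in U_k$, and let $y_k\in Z_k$ be nearest to $y$. Since $|v-y_k|\le2|y-v|$ for all $v\in Z_k$,
\begin{equation}\label{eq:nearest}
u_k(\cdot,y)\le P_{y_k}-|y-y_k|\quad\text{on }D.
\end{equation}
Off $D$ we have $u_k(\cdot,y)\le d_0(\cdot,y)$ by (P2). For $y\in V$, Lemma~\ref{lm:glue} with $J=\{k:y\in U_k\}$ now shows that $d(\cdot,y)$ is admissible at $y$. For $y\notin V$ we have $d(\cdot,y)=d_\phi(\cdot,y)$. Hence $\capa_d\le\capa_\phi$. In particular $d(y,y)=0$, and $d\ge d_0$ is a divergence.

\emph{Continuity and convexity.} The terms in the supremum are continuous and nonnegative, so $d$ is continuous provided they tend to zero uniformly. If they did not, then \eqref{eq:nearest}, (P2) and compactness would give $(z,r)\in\partial\Omega$, $p\in S(z,r)$ and $x\in D$ with $T_p(x)>d_0(x,z)$. But $\eta$ and $\nabla\eta$ vanish on $\partial\Omega$, so $T_p$ is a tangent plane of the convex function $d_0(\cdot,z)$. This is a contradiction. In case (b), $d$ is the supremum of the functions $(1-\chi_k)d_0+\chi_k\max(d_0,u_k)$, each of which is convex in $x$.

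\emph{No $n$-point capacity decreases.} Let $X\in\cC^n$ have $\capa_\phi(X)=r>0$. By Lemma~\ref{lm:radius} and Carath\'eodory's theorem, $X$ contains an affinely independent set $X'$ balanced on some $S(z,r)$. If $(z,r)\notin\Omega$, then $d(\cdot,z)\ge d_0(\cdot,z)=r$ on $X'$. Otherwise $X'$ is the underlying set of some $X_v$. Then $v\in\conv X'$ and $d(\cdot,v)\ge P_v\ge r$ on $X'$. In both cases $\capa_d(X)\ge r$.

\emph{The divergence is not Bregman.} Each $v\in Z_k$ differs from the center $z$ of its sphere. By Lemma~\ref{lm:radius}, the weights on $X_v$ with centroid $v$ have $I_\phi<r$. So some $x\in X_v$ satisfies $d_\phi(x,v)<r\le d(x,v)$. The pair $(x,v)$ is accessible because $B(v,r)\subset\operatorname{int}D$. Moreover, $d(\cdot,y)=d_\phi(\cdot,y)$ for $y\notin V$. If $d$ were a Bregman divergence, its generator would therefore differ from $\phi$ by an affine function, giving $d=d_\phi$. This proves (a) and (b).

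For (c), we use a normalized form of the asymmetric squared loss of \cite{newey}. For $|b|<1$, let
\[
m(b)=\max_{|s|\le1}(1-s^2)(1+bs).
\]
This function is even. It is smooth because the logarithm of the objective has negative second derivative on $(-1,1)$. Fix a unit vector $e_0$, set $d(y,y)=0$, and otherwise put
\[
d(x,y)=\frac{1+b}{m(b)}\,|x-y|^2,\qquad b=\frac{e_0^T(x-y)}{2|x-y|}.
\]
Let $x_1-x_2=2ae$ with $a>0$ and $|e|=1$, and put $b=e_0^Te/2$. The weights $\bigl(\frac{1-s}2,\frac{1+s}2\bigr)$ give $I_d=a^2(1-s^2)(1+bs)/m(b)$. The maximum is $a^2=\capa_\phi(x_1,x_2)$, as required. The function $d(\cdot,y)$ is not twice differentiable at $y$ along $e_0$, so it differs from $d_\phi(\cdot,y)$ arbitrarily near $y$. For $y'\ne y$, the function $d(\cdot,y')$ is smooth at $y$. Thus $d(\cdot,y)-d(\cdot,y')$ is not affine, and $d$ is not a Bregman divergence.

For (d), consider all finite sets $X$ balanced on spheres from $\Omega$. If the sphere belongs to $Q_k$, then $v=z+t(x_1-z)$ satisfies \eqref{eq:faces} and $|v-z|\le\eps_k$ for all sufficiently small $t>0$, depending on $X$. There are continuum many sets $X$, and each has continuum many choices of $v$. Transfinite recursion therefore assigns them distinct points $v_X$. Put $d(\cdot,v_X)=\max\{d_0(\cdot,v_X),P\}$, with $P$ from Lemma~\ref{lm:spikepatch}, and put $d=d_0$ at all other second arguments. Lemma~\ref{lm:glue} with a single patch gives $\capa_d\le\capa_\phi$. The last two steps of the proof of (a) and (b) now apply for every $n$.
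\end{proof}

\section{Discussion}

For continuous divergences on $\R^\ell$ and regular generators, agreement at all weights can be weakened to agreement of maxima precisely when $\ell\ge4$. In lower dimensions a divergence can return every capacity correctly while attaining some of them at the wrong weights. Continuity is the price of the weaker hypothesis. Chodrow's theorem needs no regularity of $d$, whereas Theorem~\ref{thm:flex}(d) shows that capacities alone never suffice.

For channels with positive transition probabilities, the thresholds concern the output alphabet. Shannon capacities force a continuous divergence to equal the KL divergence at accessible pairs exactly when there are at least five letters. With convexity in the first argument, the threshold is four letters. Some restriction on the pairs is unavoidable here, since all capacities are at most $\log(\ell+1)$. Subtracting a small smooth nonnegative bump, compactly supported where $d_\phi>\log(\ell+1)$, preserves convexity and changes no capacity.

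Theorem~\ref{thm:rigid}(c) shows that in dimensions two and three, a continuous counterexample for all $n$ cannot be $C^2$ off the diagonal. We do not know whether it can be locally Lipschitz. We also have not determined whether Theorem~\ref{thm:flex}(c) extends to every regular generator.

\end{document}
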